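\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{The Convergence of GMRES with Deflation Preconditioners and an Inexact Coarse Solve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deflation and adapted deflation both require solves with a projection matrix $E$. We study GMRES, for a symmetric positive definite system and in exact arithmetic, when $E$ is replaced by a fixed matrix $H$ with relative error $\delta<1$ in the energy norm. The coarse space is arbitrary and $H$ need not be symmetric. For deflation and small $\delta$, two-sided bounds show that the residual descends a staircase. As $\delta\to0$, with fixed coarse dimension and under nondegeneracy conditions, the heights of the stairs are the GMRES residuals of a coarse system with matrix $E-EH^{-1}E$, and each stair lasts as long as exact deflation needs to gain a factor $\delta$. We also find the worst-case staircase over all dimensions, with asymptotically sharp constants. For adapted deflation with $\|A\|_2\le\beta$, GMRES in the energy norm converges uniformly in the dimension if and only if $\delta(\beta-1)<1$, and we give its exact worst-case convergence factor. Below this threshold, for fixed $\beta$, $\delta$ and tolerance, the worst-case iteration count grows with the effective condition number $\kappa$ like $\kappa^{1/2+o(1)}$ for symmetric $H$. For general $H$ it grows like $\kappa^{\pi/(2\pi-2\varphi)+o(1)}$, where $\sin\varphi=\beta\delta/(1+(\beta-1)\delta^2)$.
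\end{abstract}

\section{Introduction}
Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite (SPD), and suppose that
$$Ax=b$$
is solved by GMRES with the help of a coarse space, spanned by the columns of a matrix $Z\in\mathbb{R}^{n\times r}$ of rank $r<n$. With the projection matrix $E=Z^TAZ$, the deflation and adapted deflation preconditioners \cite{TNVE} are
$$P_D=I-AZE^{-1}Z^T,\qquad P_A=P_D+ZE^{-1}Z^T.$$
When $r$ is large, $E$ is often replaced by a cheaper matrix $H$, which may come from an incomplete factorization or a multigrid cycle. This gives
$$\bar P_D=I-AZH^{-1}Z^T,\qquad \bar P_A=\bar P_D+ZH^{-1}Z^T.$$

Zhao \cite{Zhao} bounds the eigenvalues of $\bar P_DA$ and $\bar P_AA$, assuming that they are real and that $Z$ consists of exact eigenvectors. In the experiments of that paper GMRES converges well with $\bar P_A$, but it can stall with $\bar P_D$ even when $H$ is accurate to nine digits. Zhao attributes this to the tiny eigenvalues of the perturbed deflated matrix, and remarks that it is hard to tell when such eigenvalues lead to stagnation. We therefore ask about the iteration itself. \emph{At what level does GMRES stagnate with $\bar P_D$, and for how long? How much error does $\bar P_A$ tolerate, and at what cost in iterations?}

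The sensitivity of deflation is documented in \cite{NV,TNVE}. Kahl and Rittich \cite{KR} obtain sufficient tolerances for the coarse solve from the theory of inexact Krylov methods. Sifuentes, Embree and Morgan \cite{SEM} bound the increase of the GMRES residual under a perturbation of the matrix. These results apply until the residual reaches the size of the perturbation, which is where our question starts. Plateaus and delays caused by small eigenvalues are studied, mainly through upper bounds, in \cite{AL,CIKM,ES,DMMR}. Spectral bounds with an inexact coarse solve are known for symmetric balancing methods \cite{Nataf} and for two-grid methods with a convergent smoother \cite{Notay,XZ}. We know of no sharp GMRES estimate for the nonsymmetric preconditioner $\bar P_A$. The third preconditioner of \cite{Zhao}, the coarse correction $I+ZH^{-1}Z^T$, is SPD whenever $H$ is, and we do not consider it.

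Let $0<\alpha<\beta$ and $0<\delta<1$. We call a problem $(A,Z,H,b)$ \emph{admissible} if $\|A\|_2\le\beta$, the nonzero eigenvalues of $P_DA$ are at least $\alpha$, and
\begin{equation}\label{eq:delta}
\|I-E^{1/2}H^{-1}E^{1/2}\|_2\le\delta .
\end{equation}
Nothing is assumed about $n$, $r$ or $\lambda_{min}(A)$. Replacing $(Z,H)$ by $(ZX,X^THX)$ with $X$ nonsingular changes neither the preconditioners nor (\ref{eq:delta}). We write
$$\kappa=\frac\beta\alpha,\qquad \omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad L=\frac{\log(1/\delta)}{\omega}.$$
Thus $L$ iterations at the Chebyshev rate of exact deflation gain a factor $\delta$. GMRES is run in exact arithmetic, from the zero vector and without restarts.

Let $\PP_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. For a compact set $S\subset\mathbb{C}$ symmetric about the real axis, put $m_k(S)=\min_{p\in\PP_k}\max_S|p|$. We use two standard facts.
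\begin{itemize}
\item[(M)] For $l\in\{0,1\}$ there are a real normal matrix $N$ with spectrum in $S$ and a real unit vector $u$ such that $\min_{p\in\PP_k}\|p(N)N^lu\|_2=\min_{p\in\PP_k}\max_{z\in S}|z^lp(z)|$. If $S$ is finite, any real normal $N$ with spectrum $S$ will do. This is the minimax argument of \cite{GG,Joubert}.
\item[(G)] Suppose that $S$ has positive capacity and that $0$ lies in the unbounded component of its complement. Let $g_S$ be the Green function of that component with pole at infinity. Then $m_k(S)\ge e^{-kg_S(0)}$ and $m_k(S)^{1/k}\to e^{-g_S(0)}<1$; see \cite{DTT}. In particular $g_{[\alpha,\beta]}(0)=\omega$.
\end{itemize}

In Section 2 we derive the staircase for deflation, first for a given problem and then in the worst case. Section 3 gives the threshold, the convergence factor and the iteration count for adapted deflation. Section 4 compares the results with an experiment in \cite{Zhao}.

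\section{Deflation with an inexact inverse of the projection matrix}
In this section norms are Euclidean, $Z^TZ=I$, and $C$ denotes constants that depend only on $\alpha$ and $\beta$. We assume that $\delta$ is sufficiently small in terms of $\alpha$ and $\beta$. Put
$$T=\bar P_DA,\qquad T_0=P_DA,\qquad \Delta=Z^TTZ=E-EH^{-1}E.$$
The GMRES residuals for $Ty=\bar P_Db$ satisfy $\|r_k\|=\min_{p\in\PP_k}\|p(T)Tx\|$. If $y_k$ is the iterate, then $r_k$ is also the residual $b-Ax_k$ of the recovered solution $x_k=y_k+ZH^{-1}Z^T(b-Ay_k)$.

The matrix $T_0$ is symmetric, its spectrum lies in $\{0\}\cup[\alpha,\beta]$, and $\Pi_0=ZZ^T$ projects onto its kernel. Since $T-T_0=AZ(E^{-1}-H^{-1})Z^TA$ and $\|AZE^{-1/2}\|^2\le\beta$,
\begin{equation}\label{eq:pert}
\|\Delta\|\le\|T-T_0\|\le\beta\delta .
\end{equation}
Let $\Pi$ be the spectral projector of $T$ for the disc $|z|<\alpha/2$. Let $\mathcal X$ and $\mathcal Y$ be its range and kernel in $\mathbb{C}^n$.

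\begin{lemma}\label{le:split}
{\rm(i)} $\|\Pi-\Pi_0\|\le C\delta$ and $\|T\Pi-Z\Delta Z^T\|\le C\delta^2$.

{\rm(ii)} $\|Tu\|\le2\beta\delta\|u\|$ for $u\in\mathcal X$, and $\re y^*Ty\ge\frac\alpha2\|y\|^2$ for $y\in\mathcal Y$.

{\rm(iii)} If $k\ge1$, $4\kappa k^2\delta\le1$ and $\deg p\le k$, then
$$\|p(T)(I-\Pi)-p(T_0)(I-\Pi_0)\|\le Ck^4\delta\max_{[\alpha,\beta]}|p| .$$
\end{lemma}
\begin{proof}
On $|z|=\alpha/2$ the resolvent of $T_0$ has norm at most $2/\alpha$. By (\ref{eq:pert}) it differs from that of $T$ by at most $C\delta$, and integration gives the first bound. Hence $T\Pi=T_0(\Pi-\Pi_0)+(T-T_0)\Pi$ and $\Pi_0T=\Pi_0(T-T_0)$ have norms at most $C\delta$. The second bound follows from
$$T\Pi-\Pi_0T\Pi_0=(\Pi-\Pi_0)T\Pi+\Pi_0T(\Pi-\Pi_0).$$
It implies the first part of (ii). For $y\in\mathcal Y$ we have $\|\Pi_0y\|\le C\delta\|y\|$, so $\re y^*Ty\ge(\alpha(1-C^2\delta^2)-\beta\delta)\|y\|^2$.

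For (iii), apply Cauchy's formula on the curve at distance $\alpha/(2k^2)$ from $[\alpha,\beta]$. There both resolvents have norm at most $4k^2/\alpha$, so they differ by at most $Ck^4\delta$. On the same curve $|p|\le C\max_{[\alpha,\beta]}|p|$ by Bernstein's lemma.
\end{proof}

We split the initial residual into $v=\Pi r_0$ and $w=r_0-v$, and consider the convergence curves of the two parts separately:
$$s_j=\min_{q\in\PP_j}\|q(T)v\|,\qquad \rho_k=\min_{p\in\PP_k}\|p(T)w\| .$$
If the coarse space is invariant under $A$, then $T=T_0+Z\Delta Z^T$ and $\Pi=\Pi_0$. In that case $\rho_k$ is precisely the curve of exact deflation, and $s_j$ is precisely the GMRES curve of the $r\times r$ system
\begin{equation}\label{eq:small}
\Delta u=\Delta Z^Tx .
\end{equation}
For a general coarse space, Lemma \ref{le:split} shows that the two parts are small perturbations of these two problems. The next theorem describes how GMRES combines the curves.

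\begin{theorem}\label{th:twosided}
Let $\mu=4\kappa\delta$ and $j,k\ge0$. For every $q\in\PP_j$,
\begin{equation}\label{eq:upper}
\|r_{k+j}\|\le(1+\mu)^k\|q(T)v\|+\|q(T)\|\,\rho_k .
\end{equation}
If $\rho_k>0$, then
\begin{equation}\label{eq:lower}
(1+C\delta)\|r_k\|\ge\max\Bigg\{\rho_k,\ s_j\bigg(1+\frac{s_0}{\rho_k}\sum_{i>j}\binom ki\mu^i\bigg)^{-1}\Bigg\}.
\end{equation}
\end{theorem}
\begin{proof}
For (\ref{eq:upper}) we use a product of polynomials, as in \cite{AL,CIKM}. Let $p\in\PP_k$ attain $\rho_k$ and have least degree. If $p(z)=(1-z/\xi)\tilde p(z)$, then $y=\tilde p(T)w\ne0$, and optimality gives $y-Ty/\xi\perp Ty$. Thus $|\xi|\ge\|Ty\|/\|y\|\ge\alpha/2$. By Lemma \ref{le:split}(ii), $p(T)$ has norm at most $(1+\mu)^k$ on $\mathcal X$. Applying $p(T)q(T)$ to $v+w$ proves (\ref{eq:upper}).

Now let $\rho_k>0$. Since $T$ is invertible on $\mathcal Y$, the vectors $w,\dots,T^kw$ are independent. Choose real polynomials $\pi_0,\dots,\pi_k$ with $\deg\pi_l=l$ such that the vectors $\pi_l(T)w$ are orthonormal. Expanding in this basis shows that $\sum_l\pi_l(0)^2=\rho_k^{-2}$. If $\pi_l(z)=(z-\xi)\tilde\pi(z)$ and $y=\tilde\pi(T)w$, orthogonality gives $\xi=y^*Ty/y^*y$, so $|\xi|\ge\alpha/2$. The coefficient of $z^i$ in $\pi_l$ therefore has modulus at most $\binom ki(2/\alpha)^i|\pi_l(0)|$. By the Cauchy--Schwarz inequality, every polynomial $p=\sum_{i\le k}p_iz^i$ satisfies
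$$|p_i|\le\binom ki\Big(\frac2\alpha\Big)^i\frac{\|p(T)w\|}{\rho_k}.$$
Take the polynomial $p\in\PP_k$ with $r_k=p(T)r_0$. Its truncation at degree $j$ belongs to $\PP_j$, whence
$$s_j\le\|p(T)v\|+s_0\sum_{i>j}|p_i|(2\beta\delta)^i\le\|p(T)v\|+\|p(T)w\|\frac{s_0}{\rho_k}\sum_{i>j}\binom ki\mu^i .$$
Also $\rho_k\le\|p(T)w\|$. Both $p(T)v=\Pi r_k$ and $p(T)w=(I-\Pi)r_k$ have norm at most $(1+C\delta)\|r_k\|$, and (\ref{eq:lower}) follows.
\end{proof}

The two bounds meet as $\delta\to0$. To express the result in iterations, we use a condition on exact deflation that excludes superlinear convergence: for each fixed $t$, uniformly over polynomials $p$ of degree at most $tL$,
\begin{equation}\label{eq:rich}
\|p(T_0)P_Db\|\ge\delta^{o(1)}\max_{[\alpha,\beta]}|p| .
\end{equation}
By Markov's inequality for $p'$, this holds if the spectral measure of $P_Db$ gives mass at least $\delta^{o(1)}$ to each subinterval of $[\alpha,\beta]$ of length $L^{-3}$.

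\begin{theorem}\label{th:stairs}
Consider a sequence of admissible problems with $\alpha,\beta,r$ fixed, $\|x\|=1$, $\delta\to0$, $\Delta/\delta\to D$ and $Z^Tx\to c$. Assume that $D$ is nonsingular or symmetric, and put $d_j=\min_{q\in\PP_j}\|q(D)Dc\|$. Fix $j\ge0$, and let $k>j$ vary so that $k\delta\to0$.

{\rm(a)} If $\rho_{k-j}=o(\delta^{j+1})$, then $\limsup\|r_k\|/\delta\le d_j$.

{\rm(b)} If $k^{j+1}\delta^{j+2}=o(\rho_k)$, then $\liminf\|r_k\|/\delta\ge d_j$.

{\rm(c)} If (\ref{eq:rich}) holds and $k/L\to t\in(j+1,j+2)$, then $\|r_k\|/\delta\to d_j$.

{\rm(d)} If (\ref{eq:rich}) holds, $D$ is nonsingular, $d_{r-1}>0$ and $k/L\to t\in(r+1,\infty)$, then $\|r_k\|=\delta^{t-r+o(1)}$.
\end{theorem}
\begin{proof}
By Lemma \ref{le:split}(i), for each fixed $i\ge0$,
\begin{equation}\label{eq:krylov}
\delta^{-i-1}T^iv=(T\Pi/\delta)^{i+1}x=ZD^{i+1}c+o(1).
\end{equation}
Let $q_*$ attain $d_j$ and put $q(z)=q_*(z/\delta)$. Then $\|q(T)v\|/\delta\to d_j$ and $\|q(T)\|=O(\delta^{-j})$, so (\ref{eq:upper}) gives (a).

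For (b) we may assume $d_j>0$. Since $D$ is invertible on its range, the vectors $Dc,\dots,D^{j+1}c$ are then independent, and (\ref{eq:krylov}) implies $s_j/\delta\to d_j$. In (\ref{eq:lower}) we have $s_0=O(\delta)$, and the sum is $O((k\delta)^{j+1})$. This proves (b).

Assume (\ref{eq:rich}). Lemma \ref{le:split}(iii), applied to $zp(z)$, gives $\|p(T)w\|=\delta^{o(1)}\max_{[\alpha,\beta]}|p|$ uniformly for $\deg p=O(L)$. Hence $\rho_k=\delta^{t+o(1)}$ whenever $k/L\to t$, and (c) follows from (a) and (b).

In (d), Lemma \ref{le:split}(i) shows that the $r$ eigenvalues $\xi_i$ of $T$ on $\mathcal X$ satisfy $1/|\xi_i|=O(1/\delta)$. Using $q(z)=\prod_i(1-z/\xi_i)$ in (\ref{eq:upper}), we get $\|r_k\|\le\delta^{t-r+o(1)}$. The reverse inequality is (\ref{eq:lower}) with $j=r-1$.
\end{proof}

Under the hypotheses of (c), the residual reaches the level $\|\Delta Z^Tx\|$ after about $L$ iterations. From then on GMRES reproduces its own convergence curve for (\ref{eq:small}), spending $L$ iterations on each step. So the tiny eigenvalues cause stagnation when the tolerance is below $\|\Delta Z^Tx\|$. Under the hypotheses of (d), a tolerance $\varepsilon=\delta^\tau$ with fixed $\tau>1$ costs
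$$(1+o(1))\,\frac{\log(1/\varepsilon)+r\log(1/\delta)}{\omega}$$
iterations. In this range, a more accurate coarse solve makes the method slower.

Next we let $r$ be arbitrary. Let $W_k$ be the supremum of $\|r_k\|/(\beta\|x\|)$ over the admissible problems in which $H$ belongs to one of three classes. With each class we associate a set $S$ and the numbers $w_m=\min_{q\in\PP_{m-1}}\max_{z\in S}|zq(z)|$:
\begin{center}
\begin{tabular}{|l|c|c|}\hline
class & $S$ & $w_m$\\ \hline
$H$ arbitrary & $|z|\le1$ & $1$\\
$H$ symmetric & $[-1,1]$ & $1/m$ for odd $m$, $1/(m-1)$ for even $m$\\
$H$ symmetric, $H\succeq E$ & $[0,1]$ & $m^{-1}\tan(\pi/(4m))$\\ \hline
\end{tabular}
\end{center}
These values are classical. The first follows from the maximum principle, and the second from Bernstein's inequality for the odd part of $zq(z)$. For the third, let $\mathcal T_m$ be the Chebyshev polynomial. Then $\mathcal T_m((1+\cos\frac{\pi}{2m})z-\cos\frac{\pi}{2m})$ vanishes at $0$, has slope $\pm m\cot\frac{\pi}{4m}$ there, and equioscillates at $m$ points of $(0,1]$.

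\begin{theorem}\label{th:worst}
For each $\gamma\in(0,1)$ there is $\delta_0=\delta_0(\alpha,\beta,\gamma)>0$ such that, in each class, for all $\delta\le\delta_0$ and all $m\ge1$,
\begin{align*}
W_k&\le(1+\gamma)\,\delta w_m\quad\mbox{if } k\ge(1+\gamma)mL,\\
W_k&\ge(1-\gamma)\,\delta w_m\quad\mbox{if } k\le(1-\gamma)(m+1)L .
\end{align*}
\end{theorem}
\begin{proof}
Put $\alpha'=\alpha-\beta\delta$, $d=\lceil(1+\gamma/2)L\rceil$, $\eta=(1+\gamma)\beta\delta$ and
$$\chi(z)=z\,\frac{1+C_d(z)}{1+C_d(0)},\qquad C_d(z)=\mathcal T_d\Big(\frac{\beta+\alpha'-2z}{\beta-\alpha'}\Big).$$
Then $\chi(z)=z\prod_{i=1}^d(1-z/\xi_i)$ with all $\xi_i\in[\alpha',\beta]$, and $0\le\chi\le o(\delta)$ on $[\alpha',\beta]$. By Lemma \ref{le:split},
$$\|\chi(T)\|\le\|\chi(T)\Pi\|+\|\chi(T)(I-\Pi)\|\le(1+\mu)^d(\beta\delta+C\delta^2)+o(\delta)\le\eta$$
for small $\delta$. This proves the upper bound in the first class.

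If $H$ is symmetric, then $\chi(T)/\eta$ is symmetric with spectrum in $[-1,1]$. If also $H\succeq E$, then $T_0\preceq T\preceq A$. The spectrum of $T$ then lies in $[0,\beta\delta]\cup[\alpha,\beta]$, and that of $\chi(T)/\eta$ lies in $[0,1]$. In both cases, let $q$ attain $w_m$ and define $p$ by $zp(z)=\chi(z)q(\chi(z)/\eta)$. Then $p(0)=1$, $\deg p\le m(d+1)\le(1+\gamma)mL$ and $\|Tp(T)\|\le\eta w_m$.

For the lower bound, use (M) to choose a real normal $N$ with spectrum in $S$ and a unit vector $u$ such that $\min_{q\in\PP_{m-1}}\|q(N)Nu\|=w_m$. In the same way choose a symmetric $\Lambda$ with spectrum in $[\alpha,\beta]$ and a unit vector $u'$ such that $\min_{p\in\PP_k}\|p(\Lambda)\Lambda u'\|\ge\alpha e^{-\omega k}$. Take
$$A=\begin{pmatrix}\beta I&0\\0&\Lambda\end{pmatrix},\quad Z=\begin{pmatrix}I\\0\end{pmatrix},\quad H=\beta(I-\delta N)^{-1},\quad x=\begin{pmatrix}\sqrt{1-L^{-2}}\,u\\ L^{-1}u'\end{pmatrix}.$$
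This problem is admissible and belongs to the given class. Since $\Delta=\beta\delta N$, we have $s_0\le\beta\delta$, $s_{m-1}=\sqrt{1-L^{-2}}\,\beta\delta w_m$ and $\rho_k\ge\alpha e^{-\omega k}/L$. Since $k\le2mL$, we have $\binom ki\le(2eL)^i$ for $i\ge m$. Therefore
$$\frac{s_0}{\rho_k}\sum_{i\ge m}\binom ki\mu^i\le2\kappa L\delta\,e^{\omega k}(8e\kappa L\delta)^m\le(8e\kappa L\delta^\gamma)^{m+1}.$$
This tends to zero with $\delta$, uniformly in $m$. Now apply (\ref{eq:lower}) with $j=m-1$.
\end{proof}

Suppose that $\delta\to0$ and $\varepsilon/\delta\to0$. By Theorem \ref{th:worst}, the number of iterations that guarantees $\|r_k\|\le\varepsilon\beta\|x\|$ is asymptotic to $\frac12L\sqrt{\pi\delta/\varepsilon}$ if $H\succeq E$, and to $L\delta/\varepsilon$ if $H$ is only symmetric. For arbitrary $H$, no number independent of the dimension suffices.

\section{Adapted deflation with an inexact inverse of the projection matrix}
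From now on $\delta\in(0,1)$ need not be small. We apply GMRES in the $A$-inner product to $\bar P_AAx=\bar P_Ab$. Let $U_k$ be the supremum of $\|r_k\|_A/\|r_0\|_A$ over all admissible problems, and let $U_k^{sym}$ be the supremum over those with symmetric $H$. For Euclidean GMRES, upper bounds on the relative residual carry over with the usual factor $(\|A\|_2\|A^{-1}\|_2)^{1/2}$.

Choose an $A$-orthonormal basis that starts with the columns of $ZE^{-1/2}$. In this basis the $A$-norm is the Euclidean norm, and $A$ is represented by a symmetric block matrix $B=(B_{ij})_{i,j=1,2}$ with $0\prec B\preceq\beta I$. The matrix $I-ZH^{-1}Z^TA$ is represented by ${\rm diag}(F,I)$, where $F=I-E^{1/2}H^{-1}E^{1/2}$. Since $P_DA$ is represented by $B\,{\rm diag}(0,I)$, we have $B_{22}\succeq\alpha I$. Finally, $\bar P_AA$ is represented by
\begin{equation}\label{eq:TA}
T_A=\begin{pmatrix}I+(B_{11}-I)F&B_{12}\\B_{21}F&B_{22}\end{pmatrix},\qquad\|F\|\le\delta .
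\end{equation}
Conversely, every real pair $(B,F)$ with these properties occurs: take $A=B$, $Z=B^{-1/2}(I,0)^T$ and $H=(I-F)^{-1}$.

Define
$$h_t(z)=\frac{(\beta-1-t)z+t}{(z-1)(z-t)}\quad(0<t\le\beta),\qquad h_0(z)=\frac{\beta-1}{z-1},$$
and let $\Omega=\Omega(\alpha,\delta)$ be the compact set
$$\{z:|z-1|\le\delta|\beta-1|\}\cup\bigcup_{\alpha\le t\le\beta}\{z:|z-1||z-t|\le\delta|(\beta-1-t)z+t|\}.$$
It contains $\{1\}\cup[\alpha,\beta]$. Outside it, $\delta|h_t(z)|<1$ for all $t\in\{0\}\cup[\alpha,\beta]$. The next lemma reduces the resolvent of $T_A$ to the scalar functions $h_t$, in the spirit of the two-subspace theorem \cite{Halmos}.

\begin{lemma}\label{le:res}
There are finitely many matrices $M_t\succeq0$, indexed by $t\in\{0\}\cup[\alpha,\beta]$, with $\sum_tM_t=I$ and the following property. Let $z\notin\{1\}\cup[\alpha,\beta]$, $d={\rm dist}(z,[\alpha,\beta])$ and $G(z)=\sum_th_t(z)M_t$. Then
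\begin{equation}\label{eq:CS}
\|G(z)y\|^2\le\sum_t|h_t(z)|^2\,y^*M_ty\qquad(y\in\mathbb{C}^r).
\end{equation}
If $I-G(z)F$ is invertible, then so is $T_A-zI$, and
\begin{equation}\label{eq:res}
\|(T_A-zI)^{-1}\|\le\Big(1+\frac\beta d\Big)^2\max\bigg\{\frac1d,\frac{\|(I-G(z)F)^{-1}\|}{|z-1|}\bigg\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $Q_t$ be the spectral projector of $B_{22}$ for the eigenvalue $t$, and put $X_t=B_{12}Q_tB_{21}$. Since $\beta I-B\succeq0$, we have $X_\beta=0$. For the eigenvalues $t<\beta$ put $M_t=X_t/(t(\beta-t))$, and, summing over these $t$, put
$$M_0=\frac1\beta\Big(B_{11}-\sum\frac{X_t}t\Big),\qquad M_\beta=\frac1\beta\Big(\beta I-B_{11}-\sum\frac{X_t}{\beta-t}\Big).$$
The brackets are Schur complements of $B$ and of $\beta I-B$, so they are positive semidefinite. The matrices $M_t$ add up to $I$. From $(z-1)h_t(z)=(\beta-t)z/(z-t)-1$ we obtain
$$(z-1)G(z)=B_{11}-I-B_{12}(B_{22}-zI)^{-1}B_{21}.$$
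Hence the Schur complement of $B_{22}-zI$ in $T_A-zI$ is $(1-z)(I-G(z)F)$. In the corresponding block factorization, the two unit triangular factors have inverses of norm at most $1+\beta/d$. This gives (\ref{eq:res}). Inequality (\ref{eq:CS}) follows by applying the Cauchy--Schwarz inequality to $u^*Gy=\sum_th_t\,(M_t^{1/2}u)^*M_t^{1/2}y$.
\end{proof}

\begin{theorem}\label{th:rate}
If $\delta(\beta-1)\ge1$, then $U_k=U_k^{sym}=1$ for all $k$. If $\delta(\beta-1)<1$, then
$$U_k\ge e^{-kg_\Omega(0)}\ \mbox{ for all $k$},\qquad\lim_{k\to\infty}U_k^{1/k}=e^{-g_\Omega(0)}<1 .$$
\end{theorem}
\begin{proof}
Let $\delta(\beta-1)\ge1$. Take $B=\beta I$ and a diagonal $F$ with entries in $(-1/(\beta-1),0]$. The first block of $T_A$ is then an arbitrary diagonal matrix with entries in $(0,1]$. The claim follows from (M), because $m_k([s,1])\to1$ as $s\to0$.

Let $\delta(\beta-1)<1$. Then $0\notin\Omega$. For $s>0$ and $0\le t\le\beta$,
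\begin{equation}\label{eq:neg}
\delta|h_t(-s)|=\frac\delta{1+s}\Big|1-\frac{(\beta-t)s}{s+t}\Big|\le\delta\max\{1,\beta-1\}<1 .
\end{equation}
So $\Omega$ misses $(-\infty,0]$, and (G) applies.

Fix $l\ge1$, a polynomial $p$ attaining $m_l(\Omega)$, and $\eta>0$. Choose a system of contours that surrounds $\Omega$ and on which $|p|\le m_l(\Omega)+\eta$. By Lemma \ref{le:res}, the spectrum of $T_A$ lies in $\Omega$, and its resolvent is bounded on these contours uniformly over all admissible problems. Cauchy's formula for $p(T_A)^i$ gives $U_{il}=O((m_l(\Omega)+\eta)^i)$. Since $U_k$ is nonincreasing, $\limsup U_k^{1/k}\le m_l(\Omega)^{1/l}$ for every $l$.

By (G), it remains to prove $U_k\ge m_k(\Omega)$. Use (M) to choose a finite symmetric set $S\subset\Omega$ with more than $k$ points and $m_k(S)=m_k(\Omega)$. For a complex scalar $F=f$ and
$$B=\begin{pmatrix}\beta-t&\sqrt{t(\beta-t)}\\\sqrt{t(\beta-t)}&t\end{pmatrix},$$
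the matrix (\ref{eq:TA}) has the characteristic equation
\begin{equation}\label{eq:char}
(z-1)(z-t)=f\,((\beta-1-t)z+t).
\end{equation}
For $B=\beta I_2$ it has the eigenvalue $1+(\beta-1)f$. Hence each point of $S$ is an eigenvalue of such a $2\times2$ matrix with $|f|\le\delta$.

Replace $B$ by $(1-\eta)B+\eta\beta I$, which is positive definite and satisfies the other bounds. Then replace it by its Kronecker product with $I_2$, and replace $f$ by the real $2\times2$ matrix of multiplication by $f$. An eigenvector $y$ of the complex block gives the eigenvectors $y\otimes(1,-{\rm i})^T$ and $\bar y\otimes(1,{\rm i})^T$ of the real block, and these are orthogonal. The direct sum of the real blocks is thus admissible and has a real invariant subspace on which $T_A$ is normal. The spectrum $S_\eta$ on this subspace tends to $S$ as $\eta\to0$. For small $\eta$ we have $0\notin S_\eta$, so every vector of the subspace is an initial residual, and (M) gives $U_k\ge m_k(S_\eta)$. As $S$ has more than $k$ points, the polynomials attaining $m_k(S_\eta)$ have bounded coefficients. Therefore $\liminf_{\eta\to0}m_k(S_\eta)\ge m_k(S)$.
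\end{proof}

Exact adapted deflation needs $O(\sqrt\kappa)$ iterations per digit. To see whether this survives, we fix $\beta$ and $\delta$ with $\delta(\beta-1)<1$ and let $\alpha\to0$. Define $\varphi=\varphi(\delta)\in(0,\pi/2)$ and the function $\nu$ by
$$\sin\varphi=\frac{\beta\delta}{1+(\beta-1)\delta^2},\qquad\nu(\psi)=\frac{\pi}{2(\pi-\psi)} .$$
The first quotient is less than one because $(1-\delta)(1-(\beta-1)\delta)>0$. Near the origin, $\Omega$ resembles a sector of half-angle $\varphi$.

\begin{lemma}\label{le:geo}
Let $0<\varphi'<\varphi<\varphi''<\pi/2$. There are $c_1,c_2>0$ such that the following holds for every sufficiently small $R_0>0$, with all constants independent of $\alpha$.

{\rm(a)} If $0<|z|\le R_0$, $0\le t\le\beta$ and $\delta|h_t(z)|\ge1$, poles included, then $|\arg z|<\varphi''$ and $c_1|z|\le t\le c_2|z|$.

{\rm(b)} If $\alpha/c_1\le|z|\le R_0$ and $|\arg z|\le\varphi'$, then $z\in\Omega$.

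{\rm(c)} There are $R_1$ and $\psi_1\in(\pi/2,\pi)$ such that every $z\in\Omega$ with $|z|\ge R_0$ satisfies $|z|<R_1$ and $|\arg z|<\psi_1$.
\end{lemma}
\begin{proof}
Since $\delta|\beta-1|<1$, the case $t=0$ does not occur in (a). For $t>0$, the hypothesis of (a) says that (\ref{eq:char}) holds for some $|f|\le\delta$. That equation is equivalent to
$$\frac tz=\frac{1+\gamma_zf}{1-f},\qquad\gamma_z=\frac{\beta-1}{1-z}.$$
As $f$ varies, the right-hand side fills the disc with center $(1+\gamma_z\delta^2)/(1-\delta^2)$ and radius $\delta|1+\gamma_z|/(1-\delta^2)$. For $z=0$, this disc is centered on the positive axis and is seen from the origin under the half-angle $\varphi$. For small $|z|$ it therefore lies in a fixed set $\{u:c_1\le|u|\le c_2,\ |\arg u|<\varphi''\}$, and it meets every ray with argument in $[-\varphi',\varphi']$. This proves (a), and it proves (b) if $c_2R_0\le\beta$.

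Part (c) holds because $\Omega$ lies in the compact set $\Omega(0,\delta)$, which misses $(-\infty,0)$ by (\ref{eq:neg}).
\end{proof}

For symmetric $H$, the part of the spectrum near the origin is real. The proof uses a multiplier of the kind introduced for real perturbations in \cite{FTD}.

\begin{lemma}\label{le:sym}
There are $R_0,C>0$, depending only on $\beta$ and $\delta$, such that
$$\|(I-G(z)F)^{-1}\|\le C/|\im z|$$
whenever $H$ is symmetric, $|z|\le R_0$ and $\im z\ne0$.
\end{lemma}
\begin{proof}
Choose $\delta'\in(\delta,1)$ with $\delta'(\beta-1)<1$, and choose $\tau,c_0>0$ with $(\delta/\delta')^2+2\beta\tau=1-c_0$. Put $J_t=\im h_t(z)/\im z$. We claim that, for small $R_0$,
\begin{equation}\label{eq:mult}
\delta^2|h_t(z)|^2\le1-c_0+\tau J_t\qquad(0\le t\le\beta).
\end{equation}
With $\zeta=t/(t-z)$, a direct computation gives
\begin{align*}
h_t(z)&=\frac{t+1-\beta+(\beta-t)\zeta}{1-z},\\
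J_t&=\frac1{|1-z|^2}\bigg(t+1-\beta+\frac{t(\beta-t)(1+t-2\re z)}{|t-z|^2}\bigg).
\end{align*}
For $|z|\le1/4$ we have $J_t\ge-2\beta$, so (\ref{eq:mult}) holds if $\delta'|h_t(z)|<1$. Otherwise Lemma \ref{le:geo}(a), applied with $\delta'$, gives $c_1|z|\le t\le c_2R_0$. Then $|\zeta|\ge c_1/(1+c_1)$, so $|h_t(z)|\le C|\zeta|$. If $c_2R_0\le\beta/2$, we also have $J_t\ge c|\zeta|^2/R_0-2\beta$, where $c>0$ and $C$ do not depend on $R_0$. Thus (\ref{eq:mult}) holds in this case too when $R_0$ is small.

Let $u\in\mathbb{C}^r$, and put $y=Fu$ and $w=u-G(z)y$. Multiply (\ref{eq:mult}) by $y^*M_ty$, sum over $t$, and use (\ref{eq:CS}). This gives
$$\delta^2\|u-w\|^2\le(1-c_0)\|y\|^2+\tau\,\frac{\im y^*(u-w)}{\im z}.$$
Here $\|y\|\le\delta\|u\|$, and $y^*u$ is real because $F$ is symmetric. Using $\|u-w\|^2\ge\|u\|^2-2\|u\|\|w\|$, we conclude that $c_0\|u\|\le(2+\tau/(\delta|\im z|))\|w\|$.
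\end{proof}

We also need polynomials that are small on a region enclosing the spectrum.

\begin{lemma}\label{le:poly}
Fix $0<R_0<R_1$ and $\psi_1\in(\pi/2,\pi)$. For $0<a\le R_0/2$ and $0<\psi\le\pi/2$, let
$$K(a,\psi)=\{a\le|z|\le R_0,\ |\arg z|\le\psi\}\cup\{R_0\le|z|\le R_1,\ |\arg z|\le\psi_1\}.$$
Then $m_k(K(a,\psi))\le C\exp(-cka^{\nu(\psi)})$, with $c,C>0$ independent of $a$, $\psi$ and $k$.
\end{lemma}
\begin{proof}
Write $K=K(a,\psi)$ and $\nu=\nu(\psi)\in[1/2,1]$. The boundary of $K$ is a Jordan curve made of eight segments and circular arcs, so its total rotation $V$ is bounded by an absolute constant. The Faber polynomials $\Psi_k$ of such a set satisfy $\max_K|\Psi_k|\le V/\pi$; see \cite[Ch.~I, \S6]{Gaier}. If $\Phi$ is the exterior conformal map, the maximum principle for $\Psi_k-\Phi^k$ gives $|\Psi_k(0)|\ge e^{kg_K(0)}-1-V/\pi$. Using either $\Psi_k/\Psi_k(0)$ or the constant $1$, we get $m_k(K)\le Ce^{-kg_K(0)}$.

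Let $K_0=K(0,\psi)$. The function $u(w)=g_{K_0}(-R_0w^{1/\nu})$ is positive and harmonic on the right half of the unit disc. Harnack's inequality on $|w-1/2|<1/2$ gives $u(w)\ge w\,u(1/2)$ for $0<w\le1/2$. Moreover, $u(1/2)$ is at least the minimum of $g_{K(0,\pi/2)}$ on $[-R_0/2,-R_0/4]$, which is positive. Finally, Harnack's inequality on $|z|<a$ gives
$$3g_K(0)\ge g_K(-a/2)\ge g_{K_0}(-a/2)\ge c\,a^\nu .$$
This completes the proof.
\end{proof}

Let $N(\varepsilon)$ and $N^{sym}(\varepsilon)$ be the least $k$ with $U_k\le\varepsilon$ and with $U_k^{sym}\le\varepsilon$, respectively.

\begin{theorem}\label{th:exponent}
Fix $\beta>0$ and $\delta\in(0,1)$ with $\delta(\beta-1)<1$, and let $1/2<\nu'<\nu(\varphi)<\nu''<1$. There are $c,C>0$ such that, for all sufficiently large $\kappa$ and all $\varepsilon\in(0,1)$,
\begin{gather*}
c\,\kappa^{\nu'}\log\frac1\varepsilon\le N(\varepsilon)\le C\kappa^{\nu''}\log\frac\kappa\varepsilon,\\
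c\sqrt\kappa\,\log\frac1\varepsilon\le N^{sym}(\varepsilon)\le C\sqrt\kappa\,\log\frac\kappa\varepsilon .
\end{gather*}
\end{theorem}
\begin{proof}
Write $\nu'=\nu(\varphi')$ and $\nu''=\nu(\varphi'')$. We begin with the lower bounds. Put $a_1=\alpha/c_1$. By Lemma \ref{le:geo}(b), $\Omega$ contains the lens
$$\Big\{z:\ \Big|\arg\frac{z-a_1}{R_0-z}\Big|\le\varphi'\Big\}.$$
The map $w=((z-a_1)/(z-R_0))^{\nu'}$ takes the exterior of this lens onto the right half-plane and sends $\infty$ to $1$. The Green function of the lens is thus $\log|(1+w)/(1-w)|$. At $z=0$ we have $w=(a_1/R_0)^{\nu'}$, so $g_\Omega(0)\le C\kappa^{-\nu'}$. Theorem \ref{th:rate} gives the lower bound for $N$. Taking $F=0$ and a diagonal $B$, we get $U_k^{sym}\ge m_k([\alpha,\beta])\ge e^{-\omega k}$, which gives the lower bound for $N^{sym}$.

For the upper bounds, choose $\delta'\in(\delta,1)$ with $\delta'(\beta-1)<1$ and $\varphi(\delta')<\varphi''$. Apply Lemma \ref{le:geo} to $\Omega'=\Omega(\alpha,\delta')$. Take $R_0\le\frac14\min\{1,\beta\}$ small enough for Lemma \ref{le:sym} as well, take $R_1\ge2\max\{1,\beta\}$, and put $a=\alpha/(2\max\{1,c_2\})$. By (\ref{eq:CS}),
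\begin{equation}\label{eq:outside}
\|(I-G(z)F)^{-1}\|\le(1-\delta/\delta')^{-1}\qquad(z\notin\Omega').
\end{equation}

For arbitrary $H$, let $K=K(a,\varphi'')$. Its interior contains $\Omega'$ by Lemma \ref{le:geo}(a) and (c). On $\partial K$ we have $d\ge c/\kappa$ and $|z-1|\ge c$. By (\ref{eq:res}) and (\ref{eq:outside}), the resolvent has norm at most $C\kappa^3$ there. Cauchy's formula and Lemma \ref{le:poly} give
$$U_k\le C\kappa^3\exp(-ck\kappa^{-\nu''}).$$

For symmetric $H$, let $K=K(a,1/\kappa)$. The spectrum of $T_A$ lies in $\Omega'$, and its part in $|z|\le R_0$ is real by Lemma \ref{le:sym}. So the spectrum lies in the interior of $K$. On the two inner segments of $\partial K$ and on the two arcs of radius $R_0$, we have $|\im z|\ge c\kappa^{-2}$ and use Lemma \ref{le:sym}. The rest of $\partial K$ lies outside $\Omega'$, and there we use (\ref{eq:outside}). On all of $\partial K$ we have $d\ge c\kappa^{-2}$ and $|z-1|\ge c$, so the resolvent has norm at most $C\kappa^6$. Since $\nu(1/\kappa)=1/2+O(1/\kappa)$, we have $a^{\nu(1/\kappa)}\ge c\kappa^{-1/2}$. Hence
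$$U_k^{sym}\le C\kappa^6\exp(-ck\kappa^{-1/2}),$$
and both upper bounds follow.
\end{proof}

Although $\bar P_A$ is nonsymmetric in any case, the symmetry of the coarse solver decides the order of the worst-case iteration count. With symmetric $H$ the square root of $\kappa$ is retained, up to a logarithm, for every $\delta$ below the threshold. With general $H$ the exponent exceeds $1/2$ for every $\delta>0$, and it tends to $1$ as $\delta\max\{1,\beta-1\}\to1$. For $\beta=2$ and $\delta=1/2$ it is about $0.71$. If the last term of $\bar P_A$ is multiplied by a shift $\sigma>0$, the results of this section hold with $\alpha/\sigma$ and $\beta/\sigma$ in place of $\alpha$ and $\beta$.

\section{Comparison with numerical experiments}
We have made no new computations. The following is an order-of-magnitude reading of the diagonal test in \cite[Section 4.1]{Zhao}, and it ignores rounding errors.

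In that test $n=2000$, $\beta=209.1$, and $b$ is the vector of ones. The coarse space is spanned by the eigenvectors for $10^{-7},\dots,10^{-1}$, so $Z^Tx=(10^7,\dots,10)^T$. Exact deflation reduces the residual by $10^{-12}$, to about $4.5\cdot10^{-11}$, in 71 iterations. With the most accurate $H$ tested, the entries of $H-E$ are random numbers of size $10^{-16}$, and $\bar P_D$ fails to converge in 300 iterations.

Here $\Delta\approx H-E$, so the first stair has height $s_0=\|\Delta Z^Tx\|\approx10^{-9}$, well above the tolerance. If exact deflation continues at six iterations per digit, Theorem \ref{th:twosided} indicates up to seven stairs of roughly 100 iterations each. This is consistent with the reported failure.

For adapted deflation, the largest reported value of $\|H^{-1}E-I\|_2$ and of $\|EH^{-1}-I\|_2$ is $1.68\cdot10^{-3}$. By the three lines theorem, their geometric mean bounds the left-hand side of (\ref{eq:delta}). Thus $\delta(\beta-1)\le0.35$ in all four tests, below the threshold of Theorem \ref{th:rate}, and all four converge in at most 88 iterations.

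\section{Conclusion}
We analysed GMRES for SPD systems when the projection matrix is replaced by a fixed approximation. For deflation and small $\delta$, we identified the level and the duration of the stagnation, and we found the worst-case convergence curve for three classes of coarse solvers. For adapted deflation, we found the exact accuracy threshold, the exact worst-case convergence factor in the energy norm, and the exponent with which the iteration count depends on $\kappa$. The analysis does not cover rounding errors, nonsymmetric first-level preconditioners, or coarse solves that vary between iterations.

\end{document}
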